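# About Good Orders for the Multi-Head Linear Restricted Chase: Undecidability over Source Instances and at Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted chase, the order of rule applications can decide whether the procedure terminates. For linear existential rules, even with multi-atom heads, one can decide whether *all* fair orders terminate, and a single fact always suffices to witness failure. We show that the *existence* of a terminating order behaves differently. For linear rules with at most two head atoms, it is undecidable whether every source instance (a database over given predicates that occur in no head) admits a terminating order. For each fixed $k\ge14$, it is also undecidable whether every instance, with no restriction on predicates, admits a terminating order of depth at most $k$. The first problem becomes decidable if all heads are single atoms, or if no body repeats a variable.

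## 1 Introduction

The *chase* extends a database to a universal model of a set of existential rules. It underlies data exchange (Fagin et al. 2005) and query answering under constraints (Deutsch, Nash, and Remmel 2008). Its *restricted* variant applies a rule only where the head is not yet satisfied. One application can therefore prevent another, and the same input may have both a finite run and an infinite one.

### 1.1 The Issue of Order

There are thus two termination questions. If we have no control over the order, we ask whether all fair orders terminate. If we may choose it, we ask whether some order does. For arbitrary rules both questions are undecidable (Deutsch, Nash, and Remmel 2008; Grahne and Onet 2018; Carral et al. 2025).

For *linear* rules, whose bodies are single atoms, the known results are positive. Termination of the oblivious chase is decidable (Calautti, Gottlob, and Pieris 2015). Leclère et al. (2019) decide both questions about the restricted chase for single-head linear rules. Gogacz, Marcinkowski, and Pieris (2020) extend the all-orders result to single-head guarded and sticky rules. Gerlach, Larroque, Marcinkowski, and Ostropolski-Nalewaja (2025) extend it to multi-head linear rules.

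One can also prescribe a depth $k$ within which the chase must stop on every instance. Delivorias et al. (2021) define an all-orders and a some-order version of this *$k$-boundedness* problem. They show that the former is decidable for the restricted chase, even for arbitrary rules. We know of no earlier answer for the latter.

### 1.2 How Many Facts Are to Blame?

The proof of Gerlach et al. (2025) yields a strong locality property: if some fair order diverges on an instance, then some fair order diverges on one of its facts taken alone. So their procedure also applies in the usual setting of data exchange, where inputs use only designated *source* predicates. It is enough to test single source facts.

We ask the dual question. *If every order fails on an instance, how many of its facts are to blame?* Linear rules cannot join facts, so one might expect the answer to be "one" again.

**Example 1.** Let $E$ be the only source predicate, and consider the rules

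$$
\begin{aligned}
E(x,y)&\to K(x,x)\wedge B(x,y) &&(\rho_1)\\
B(x,y)&\to \exists u\; K(x,u)\wedge F(y) &&(\rho_2)\\
K(x,u)&\to \exists w\; D(x,u,w)\wedge D(x,x,x) &&(\rho_3)\\
D(x,x,w)&\to \exists w'\; D(w,w,w') &&(\rho_4)
\end{aligned}
$$

Applying $\rho_3$ to $K(a,a)$ starts an infinite $\rho_4$-chain. The only way to prevent this is to obtain $D(a,a,a)$ earlier, from an atom $K(a,\nu)$ with a null $\nu$. Such an atom comes from applying $\rho_2$ to some $B(a,b)$. Since $K(a,a)$ is then already present, this is allowed exactly when $F(b)$ is absent. So each $b$ can serve only one $a$.

Hence a terminating order exists if and only if the bipartite graph $E$ has a matching that covers its left side. Every single fact admits a terminating order, while $\{E(a,b),E(a',b)\}$ does not. ∎

### 1.3 Our Contribution

We show that this competition between facts leads to undecidability. For linear rules with at most two head atoms:

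- It is undecidable whether every source instance admits a terminating order (Theorem 5). The number of facts needed to witness failure has no computable bound.
- The some-order version of $k$-boundedness, over all instances, is undecidable for each fixed $k\ge14$ (Theorem 6).
- For one fixed rule set, the existence of a terminating order on a given source instance is NP-complete (Theorem 7).

To our knowledge, these are the first undecidability results about termination or boundedness of the chase for rules with single-atom bodies. The first one needs both multi-atom heads and repeated variables in bodies. Without either feature, one fact suffices and the problem is decidable (Theorem 8).

**Organization.** Section 2 fixes the notation, and Section 3 states the theorems and outlines their proofs. Sections 4–6 prove three main lemmas, from which the lower bounds follow. Section 7 treats the decidable cases. One auxiliary decision procedure is left to the appendix.

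## 2 Preliminaries

A *fact* is an atom whose terms are constants or nulls. An *instance* is a finite set of facts. A dot in an argument position stands for an unspecified term.

**Rules.** A *linear rule* has the form $\phi(\bar x)\to\exists\bar z\,\Psi$. The body $\phi$ is one atom, possibly with repeated variables, and the head $\Psi$ is a conjunction of atoms over $\bar x,\bar z$. Rules contain no constants. All rule sets in this paper are finite and linear.

**Triggers.** A *trigger* is a pair $(\rho,\alpha)$ such that the body of $\rho$ matches the fact $\alpha$. It is *blocked* in $J$ if this match extends to a homomorphism from the head of $\rho$ into $J$. Following Gerlach et al. (2025), we call the image of the head a *blocking team*. *Firing* the trigger adds its head, with fresh nulls for $\bar z$. An instance is a *model* if all triggers on its facts are blocked in it.

**Definition 2 (Derivations).** A *derivation* over $I$ is a sequence $I=J_0\subset J_1\subset\cdots$, where $J_{n+1}$ is obtained by firing a trigger on a fact of $J_n$ that is not blocked in $J_n$. It is *terminating* if it is finite and ends in a model.

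Facts of $I$ have *depth* $0$. A fact first added by a trigger on a fact of depth $d$ has depth $d+1$. The depth of a derivation is the supremum of the depths of its facts.

Terminating derivations are thus the finite fair restricted chase derivations. Their results are universal models (Fagin et al. 2005). A trigger that is blocked, or has fired, stays blocked afterwards. It follows that a derivation of finite depth is finite. To *exhaust* some rules means to fire their unblocked triggers for as long as there are any.

**Definition 3.** Let $\mathcal T$ be a rule set.

- A *source schema* for $\mathcal T$ is a finite set of predicates that occur in no head. A *source instance* uses only these predicates.
- An instance is *hopeless* if it has no terminating derivation.
- $\mathcal T$ is *$\exists$-$k$-bounded* if every instance has a terminating derivation of depth at most $k$ (Delivorias et al. 2021, Definition 14).

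**Definition 4.** A rule set is *narrow* if its predicates have arity at most $6$, and each head is either one atom or two atoms sharing an existential variable.

The shared variable ensures that our lower bounds do not rely on heads that could be split into independent rules, as some heads in Example 1 can.

## 3 Stating the Main Theorems

**Theorem 5.** *Given a linear rule set and a source schema, it is $\Pi^0_1$-complete to decide whether every source instance has a terminating derivation. Hardness holds for narrow rule sets that have a finite universal model with every source instance.*

**Theorem 6.** *For each fixed $k\ge14$, $\exists$-$k$-boundedness of linear rule sets is $\Pi^0_1$-complete. Hardness holds for narrow rule sets whose derivations all have depth at most $2k-8$.*

**Theorem 7.** *There is a narrow rule set, with a source schema, for which it is NP-complete to decide whether a given source instance has a terminating derivation.*

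**Theorem 8.** *Suppose a linear rule set has only single-atom heads, or has no repeated variable in any body. Then every hopeless source instance contains a fact $\alpha$ such that $\{\alpha\}$ is hopeless. For such rule sets the problem of Theorem 5 is decidable.*

### 3.1 Overview of the Proofs

In Section 4 we introduce *ledgers*, which describe a simple scheduling problem. The First Main Lemma translates a ledger into linear rules, so that the chase can terminate exactly when the scheduling problem has a solution. This gives Theorem 7.

In Section 5 we build a ledger from a set of Wang tiles. By the Second Main Lemma, it has an unsolvable instance exactly when the tiles admit a periodic tiling. This gives Theorem 5.

In Section 6 we allow arbitrary instances, which may contain facts over the auxiliary predicates of our rules. The Third Main Lemma uses depth to make such facts harmless. This gives Theorem 6.

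## 4 Ledgers

Fix a set of source predicates, and two further disjoint sets of *flag* symbols and unary *debt* symbols.

**Definition 9 (Ledgers).** A *move* $m$ consists of:

- a *body* $R(\bar x)$, where $R$ is a source predicate and the variables $\bar x$ are distinct;
- two flags $G_1(\bar y_1)$ and $G_2(\bar y_2)$, possibly equal, which $m$ *raises*;
- a flag $F(\bar z)$, which $m$ *tests*;
- a debt $P(z)$, which $m$ *pays*, where $z$ is the first variable of $\bar z$.

Each of $\bar y_1,\bar y_2,\bar z$ is a nonempty tuple of distinct variables from $\bar x$. A *ledger* is a finite set of moves.

**Definition 10 (Schedules).** A *play* over a source instance $I$ is a move together with a fact of $I$ matching its body. The play raises, tests and pays the corresponding ground flags and debt. The *debts of $I$* are those paid by some play over $I$.

A *schedule* is a finite sequence of plays in which no play tests a flag raised by itself or by an earlier play. We call $I$ *solvent* if some schedule pays all debts of $I$.

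Raising one's own flag before testing another is the classical device for mutual exclusion (Dijkstra 1965), and we use it in the same way.

### 4.1 From Ledgers to Rules

For a tuple $\bar y$, let $\bar y^+$ be $\bar y$ followed by a copy of its first entry. For each move $m$ of a ledger $\mathcal L$, written as in Definition 9, the rule set $\mathcal T_{\mathcal L}$ contains

$$
\begin{aligned}
R(\bar x)&\to\exists v\; B^0_m(\bar x,v)\wedge K_P(z,z,v) &&(\text{open})\\
B^{i-1}_m(\bar x,v')&\to\exists v\; B^i_m(\bar x,v)\wedge G_i(\bar y_i^+,v) &&(\text{raise}_i),\ i=1,2\\
B^2_m(\bar x,v')&\to\exists u,v,w\; K_P(z,u,v)\wedge F(\bar z,u,w) &&(\text{test})
\end{aligned}
$$

For each debt symbol $P$ of $\mathcal L$ it also contains

$$
\begin{aligned}
K_P(x,u,v)&\to\exists w\; D_P(x,u,w) &&(\text{use})\\
D_P(x,u,w)&\to D_P(x,x,x) &&(\text{settle})\\
D_P(x,x,w)&\to\exists w'\; D_P(w,w,w') &&(\text{run})
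\end{aligned}
$$

The triggers *of a play* $(m,R(\bar a))$ are those of the rules for $m$ on $R(\bar a)$ and on facts $B^i_m(\bar a,\cdot)$. If all source predicates have arity at most $4$, then $\mathcal T_{\mathcal L}$ is narrow.

**Lemma 11 (First Main Lemma).** *A source instance has a terminating $\mathcal T_{\mathcal L}$-derivation if and only if it is solvent. Solvent or not, it has a finite universal model with $\mathcal T_{\mathcal L}$.*

We use the following vocabulary.

- A fact $K_P(a,a,\cdot)$ is a *bill* for $P(a)$.
- A fact $K_P(a,u,\cdot)$ with $u\ne a$ is a *voucher* for $P(a)$.
- $P(a)$ is *settled* if $D_P(a,a,a)$ is present.
- A flag $F(\bar c)$ is *up* if some $F(\bar c^+,\cdot)$ is present.
- A *default* is a firing of (use) on a bill.

The rule (test) never puts a flag up, because its $u$ is fresh. The fact $D_P(a,a,a)$ serves to block a harmful trigger, much like the emergency brake of Krötzsch, Marx, and Rudolph (2019).

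**Observation 12.** *The following hold in any instance.*

1. *Let a play test $F(\bar c)$ and pay $P(a)$, where $P(a)$ has a bill. If $F(\bar c)$ is up, the (test) trigger of the play is blocked. If $F(\bar c)$ is not up and $P(a)$ has no voucher, that trigger is not blocked.*
2. *If $P(a)$ is settled, then (use) is blocked on every bill for $P(a)$.*
3. *Given a voucher for $P(a)$, firing (use) on it and then (settle), omitting any blocked step, settles $P(a)$ without a default.*

*Proof.* In (1), $a$ is the first entry of $\bar c$, and a blocking team has the form $K_P(a,u,\cdot),F(\bar c,u,\cdot)$. For $u=a$, this is a bill together with a witness that the flag is up. For $u\neq a$, it includes a voucher. Claims (2) and (3) are immediate. ∎

We call the operation in (3) *redeeming* the voucher.

### 4.2 From Derivations to Schedules

**Observation 13.** *Consider a terminating derivation that starts without $B$- and $D$-facts. Let $I$ be the set of facts of its result over the source predicates of $\mathcal L$.*

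1. *The plays whose (test) triggers fire, listed in firing order, form a schedule over $I$.*
2. *If there is no default and (run) never fires, then every debt of $I$ has a voucher in the result.*

*Both claims remain true if (run) is removed and rules producing neither $B$- nor $D$-facts are added.*

*Proof.* (1) When the (test) trigger of a play fires, its (open) and (raise) triggers have already fired. So its debt has a bill, and all flags raised by this play or by earlier listed plays are up. By Observation 12(1), the tested flag is not up.

(2) Let $P(a)$ be a debt of $I$. The result satisfies (open) and (use), so it contains some $D_P(a,\cdot,\cdot)$. The first such fact does not come from (settle), which preserves the first argument. It therefore comes from (use), fired on a voucher. ∎

*Proof of Lemma 11, "only if".* Take a terminating derivation over a source instance $I$. Call a step *bad* if it produces a fact $D_P(t,t,\nu)$ with $\nu$ fresh. The bad steps are exactly the defaults and the firings of (run).

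Suppose there is a bad step, and let the last one produce $D_P(t,t,\nu)$. The result satisfies (run), so it contains a fact $D_P(\nu,\cdot,\cdot)$. The first such fact does not come from (settle). It does not come from (use) either, since the first argument of every $K$-fact is a term of $I$. So it comes from a later firing of (run), a contradiction.

Hence there is no bad step. By Observation 13(2), every debt of $I$ has a voucher. Vouchers come only from (test), so the schedule of Observation 13(1) pays all debts of $I$. ∎

### 4.3 From Schedules to Derivations

*Proof of Lemma 11, "if".* Go through a schedule that pays all debts of $I$, and skip any play whose debt is already settled. For each other play, fire its (open), (raise$_1$) and (raise$_2$) triggers, omitting blocked ones. Then fire its (test) trigger and redeem the new voucher.

The (test) step is legal by Observation 12(1). Indeed, the only flags that are up were raised by this play or earlier ones. An unsettled debt has no voucher, because vouchers are redeemed at once.

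All debts of $I$ are now settled, and no default has occurred. Exhaust all rules, in any order. Every bill comes from (open), so it is a bill for a debt of $I$. By Observation 12(2), no default ever occurs.

By induction, every fact $D_P(t,t,t')$ that appears has $t'=t$, and such a fact blocks its own (run) trigger. So (run) never fires. The other rules reach depth at most $6$, so the derivation terminates.

For the last claim of the lemma, add the rules $K_P(x,u,v)\to D_P(x,x,x)$. They follow from (use) and (settle), so the models do not change. Exhausting (open) and then the new rules settles all debts of $I$ without a default. Continuing as above gives a finite universal model. ∎

### 4.4 Proof of Theorem 7

Consider the ledger with the following three moves, all with body $X(x,c_1,c_2,c_3)$.

| move | raises | tests | pays |
|---|---|---|---|
| positive, $i=1,2$ | $\mathit{No}(c_3,x)$ | $\mathit{Yes}(c_i,x)$ | $C(c_i)$ |
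| negative | $\mathit{Yes}(c_1,x),\ \mathit{Yes}(c_2,x)$ | $\mathit{No}(c_3,x)$ | $C(c_3)$ |

Subsequences of schedules are schedules, so one play per debt is enough. Hence solvency is in NP.

Satisfiability of CNF formulas with nonempty clauses is NP-hard even when each variable occurs at most three times (Tovey 1984). After eliminating pure literals and flipping variables, we may assume that each variable $x$ occurs negatively in exactly one clause $c_3$, and positively in exactly the clauses $c_1,c_2$, which may coincide. Represent $x$ by the fact $X(x,c_1,c_2,c_3)$.

The debts of this instance are the clauses. A sequence of plays is a schedule exactly when no variable has both a positive and a negative play in it. So the instance is solvent if and only if the formula is satisfiable. Now apply Lemma 11. ∎

## 5 Employing Tilings

Let $\mathcal W$ be a finite set of tiles, where tile $t$ has edge colours $n(t),e(t),s(t),w(t)$. A *periodic tiling* is a map $\tau:(\mathbb Z/p)^2\to\mathcal W$, for some $p\geq1$, such that for all $i,j$

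$$e(\tau(i,j))=w(\tau(i+1,j)),\qquad n(\tau(i,j))=s(\tau(i,j+1)).$$

The existence of a periodic tiling is $\Sigma^0_1$-complete (Gurevich and Koryakov 1972; see also Börger, Grädel, and Gurevich 1997).

We use one source predicate $Q_t$ per tile. Read $Q_t(a,b,c,d)$ as a square carrying tile $t$, whose south-west, south-east, north-west and north-east corners are $a,b,c,d$. We call $a$ the *key* of this fact.

For all $t,r\in\mathcal W$, the ledger $\mathcal L_{\mathcal W}$ has the following moves with body $Q_t(a,b,c,d)$.

| move | raises | tests | pays |
|---|---|---|---|
| blue | $M_t(a,b,c,d)$ | $N_t(a,b,c,d)$ | $\mathit{Blue}(a)$ |
| red | $N_t(a,b,c,d)$ | $M_t(a,b,c,d)$ | $\mathit{Red}_r(a)$ |
| left | $H_{e(t)}(b,d),\ V_{n(t)}(c,d)$ | $H_{w(t)}(a,c)$ | $\mathit{Red}_r(a)$ |
| down | $H_{e(t)}(b,d),\ V_{n(t)}(c,d)$ | $V_{s(t)}(a,b)$ | $\mathit{Red}_r(a)$ |

A single red debt would do for Theorem 5. The index $r$ is needed in Section 6.

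**Lemma 14 (Second Main Lemma).**

1. *If $\mathcal W$ has no periodic tiling, then every source instance is solvent for $\mathcal L_{\mathcal W}$.*
2. *Otherwise there is a source instance $I$ such that no schedule pays both $\mathit{Blue}(a)$ and $\mathit{Red}_t(a)$ for all $Q_t(a,b,c,d)\in I$. In particular, $I$ is not solvent.*

The idea is that two facts with the same key can share the work, one playing blue and the other red. A fact that is alone with its key must play blue. It then has to play left or down before the corresponding neighbour does, and on a torus some fact has to be last.

### 5.1 Traps

Let $f=Q_t(a,b,c,d)$ and $g=Q_{t'}(a',b',c',d')$, possibly with $f=g$.

- $g$ is a *left neighbour* of $f$ if $(b',d')=(a,c)$ and $e(t')=w(t)$.
- $g$ is a *lower neighbour* of $f$ if $(c',d')=(a,b)$ and $n(t')=s(t)$.

So a left play of $f$ tests a flag raised by the left and down plays of $g$ exactly when $g$ is a left neighbour of $f$. The same holds for down plays of $f$ and lower neighbours.

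**Definition 15.** A fact of $I$ is *lonely* if no other fact of $I$ has its key. A *trap* is a nonempty set $X$ of lonely facts, each of which has both a left neighbour and a lower neighbour in $X$.

**Lemma 16.** *If $I$ has no trap, then it is solvent. If $X$ is a trap, then no schedule pays both $\mathit{Blue}(a)$ and $\mathit{Red}_t(a)$ for all $Q_t(a,b,c,d)\in X$.*

*Proof.* Suppose there is no trap. Then every nonempty set of lonely facts has a member that lacks a left or a lower neighbour in that set. Remove such members one at a time, and reverse the order of removal. This lists the lonely facts as $f_1,\dots,f_n$, where $f_i$ lacks a left or a lower neighbour among $f_1,\dots,f_i$. For $i=1,\dots,n$, make the left or the down plays of $f_i$ accordingly, for all $r$.

Next, for each key, choose a fact with that key and make its blue play. If the key has a second fact, make all red plays of that second fact. An $M$- or $N$-flag determines its fact, and no fact plays both blue and red. So we obtain a schedule, and it pays all debts.

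Now let $X$ be a trap, and suppose a schedule pays the listed debts. Each $f\in X$ is lonely, so it makes its blue play. It then makes no red play, because the later of the two would test a raised flag. So it makes a left or a down play.

Consider the last left or down play made by any fact of $X$. By then, counting this play itself, every fact of $X$ has raised its $H$- and $V$-flags. One of these is the flag being tested, a contradiction. ∎

### 5.2 From Traps to Tilings

**Lemma 17.** *Some source instance has a trap if and only if $\mathcal W$ has a periodic tiling.*

*Proof.* Given a periodic tiling $\tau$, take the elements of $(\mathbb Z/p)^2$ as constants. The instance consisting of the facts

$$Q_{\tau(i,j)}\big((i,j),(i+1,j),(i,j+1),(i+1,j+1)\big)$$

is itself a trap.

Conversely, let $X$ be a trap. For each $f\in X$, choose a left neighbour $\lambda(f)\in X$ and a lower neighbour $\delta(f)\in X$. The key of $f$ is the second argument of $\lambda(f)$, and also the third argument of $\delta(f)$. Keys determine facts of $X$, so $\lambda$ and $\delta$ are injective. As $X$ is finite, they are permutations. Put $h=\lambda^{-1}$ and $v=\delta^{-1}$.

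If $f$ has arguments $(a,b,c,d)$, then $h(f)$ has arguments $(b,\cdot,d,\cdot)$ and $v(f)$ has arguments $(c,d,\cdot,\cdot)$. Hence $v(h(f))$ and $h(v(f))$ both have key $d$, and so they are equal.

Thus $h$ and $v$ commute. Fix $f_0\in X$, and let $\tau(i,j)$ be the tile of $h^iv^j(f_0)$. This is a periodic tiling with $p=|X|!$. ∎

Lemmas 16 and 17 together prove Lemma 14.

*Proof of Theorem 5.* By Lemmas 11 and 14, the narrow rule set $\mathcal T_{\mathcal L_{\mathcal W}}$ has no hopeless source instance if and only if $\mathcal W$ has no periodic tiling. Lemma 11 also provides the finite universal models. The problem is in $\Pi^0_1$ because hopelessness of a given instance is decidable (Lemma 20 in the appendix). ∎

By Lemma 20, a computable bound on the size of a smallest hopeless source instance would give a decision procedure. So no such bound exists.

## 6 Dispensing with the Source Schema

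An arbitrary instance may contain bills that no play can pay, and flags that are up from the start. To tolerate them, we replace the infinite penalty for a default by a finite one. We also make the facts that describe squares wait before they act. Bills caused by stray facts then appear early enough to afford the penalty, while bills caused by facts that have waited do not.

Fix $k\ge14$, and put $q=k-8$ and $\ell=k-7$. Obtain $\mathcal T_{\mathcal W,k}$ from $\mathcal T_{\mathcal L_{\mathcal W}}$ by removing (run) and adding the following rules, for all tiles $t,r$ and debt symbols $P$:

$$
\begin{aligned}
S_t(a,a,b,c,d)&\to Q^1_t(a,b,c,d) &&(\text{wait})\\
Q^j_t(a,b,c,d)&\to Q^{j+1}_t(a,b,c,d) &&(\text{wait}),\ 1\le j<q\\
D_P(x,x,w)&\to E_1(w) &&(\text{tail})\\
E_j(w)&\to E_{j+1}(w) &&(\text{tail}),\ 1\le j<\ell\\
D_P(x,x,x)&\to E_j(x) &&(\text{shortcut}),\ 1\le j\le\ell\\
K_{\mathit{Red}_r}(x,x,v')&\to\exists u,v,\bar y\; K_{\mathit{Red}_r}(x,u,v)\wedge S_r(x,u,\bar y) &&(\text{escape})
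\end{aligned}
$$

Here $Q^q_t$ is $Q_t$, and $\bar y$ consists of three distinct variables. For each move that tests $F(\bar z)$ and pays $P(z)$, we also add

$$F(\bar z^+,v')\to\exists v\;K_P(z,z,v)\qquad(\text{echo})$$

Through (echo), a stray flag produces an early bill for each debt whose payment it could obstruct. Properly raised flags then produce bills too, possibly at terms that are not keys. These bills are handled by (escape).

The rule set $\mathcal T_{\mathcal W,k}$ is narrow, and Observations 12 and 13 apply to it.

**Lemma 18 (Third Main Lemma).**

1. *If $\mathcal W$ has no periodic tiling, then $\mathcal T_{\mathcal W,k}$ is $\exists$-$k$-bounded.*
2. *Otherwise there is an instance all of whose terminating derivations have depth at least $2k-13>k$.*

### 6.1 Bounding the Depth

Call the rules other than (wait), (tail) and (shortcut) *inner*.

**Observation 19.** *In any derivation over any instance, the chain of firings leading from a fact of depth $0$ to a given fact consists of at most $q$ (wait) steps, then at most $7$ inner steps, then at most $\ell$ (tail) or (shortcut) steps.*

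*Proof.* Only (wait) produces facts to which (wait) applies, since the $u$ in (escape) is fresh. Only (tail) applies to $E$-facts, and it increases the index.

Give (open), (raise$_1$), (raise$_2$) and (echo) the levels $1,2,3,4$. Give (test) and (escape) level $5$, (use) level $6$, and (settle) level $7$. Along a chain the level strictly increases. For level $5$, note that the only rule applicable to an output is (use), on the voucher. For level $7$, note that the output blocks its own (settle) trigger. The other levels are checked by comparing predicates. ∎

In particular, every derivation has depth at most $q+7+\ell=2k-8$, and is finite.

### 6.2 Proof of Lemma 18. When a Tiling Exists

Take $I$ from Lemma 14(2), and let

$$J=\{S_t(a,a,b,c,d): Q_t(a,b,c,d)\in I\}.$$

Consider a terminating derivation over $J$. Its $Q_t$-facts are exactly those of $I$, and they have depth $q$. So all bills have depth at least $q+1$. The first argument of every $K$- or $D$-fact is a term of $I$.

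Suppose there is no default. By Observation 13(2), each debt of $I$ has a voucher, which comes from (test) or from (escape). Let $Q_t(a,b,c,d)\in I$. There is no (escape) rule for $\mathit{Blue}$. On a bill for $\mathit{Red}_t(a)$, (escape) is blocked by that bill together with $S_t(a,a,b,c,d)$. So the vouchers for $\mathit{Blue}(a)$ and $\mathit{Red}_t(a)$ come from (test). The schedule of Observation 13(1) then contradicts the choice of $I$.

Hence there is a default. It produces a fact $D_P(a,a,\nu)$ of depth at least $q+2$, with $\nu$ fresh. No other $D$-fact has $\nu$ as its last argument. So $E_1(\nu),\dots,E_\ell(\nu)$, which the result must contain, are produced from this fact one after another by (tail). The last of them has depth at least $q+2+\ell=2k-13$. ∎

### 6.3 Proof of Lemma 18. When No Tiling Exists

Let $J$ be an arbitrary instance. We build a derivation in five phases.

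**Phase 1.** Exhaust all rules except (wait) and (open), and call the result $J_1$. By Observation 19, the depth so far is at most $7+\ell=k$. Since $J_1$ satisfies (use), (settle) and (echo), we have:

- **(a)** A debt with a bill or a voucher in $J_1$ is settled.
- **(b)** If $F(\bar c)$ is up in $J_1$, and some move tests an $F$-flag and pays a $P$-debt, then $P(c_1)$ is settled.

In Phases 2–4 we redeem each new voucher immediately. Together with (a), this keeps the following true between such operations:

- **(c)** An unsettled debt has no voucher.

**Phase 2.** Exhaust (wait). Let $I$ be the set of all $Q_t$-facts now present. No further such facts will appear. Whenever $S_t(a,a,b,c,d)$ is present, now or later, we have $Q_t(a,b,c,d)\in I$. By Lemma 14(1), some schedule pays all debts of $I$.

**Phase 3.** Carry out this schedule as in the first paragraph of Section 4.3, skipping plays whose debt is settled. We check that the (test) steps are still legal.

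Let the current play test $F(\bar c)$ and pay an unsettled debt. By (b), $F(\bar c)$ was not up in $J_1$. Every flag that has gone up since then was raised by this play or an earlier one. So $F(\bar c)$ is not up. By (c) and Observation 12(1), the trigger is not blocked.

After this phase, $\mathit{Blue}(a)$ and all $\mathit{Red}_r(a)$ are settled for every key $a$ of $I$.

**Phase 4.** Exhaust (open), (raise$_1$), (raise$_2$) and (echo). Let $P(a)$ be an unsettled debt with a bill. Then $a$ is not a key of $I$, so the bill does not come from (open). By (a), it is not in $J_1$. So it comes from (echo), fired on a flag that went up after Phase 1.

All (raise) triggers on facts of $J_1$ were blocked by the end of Phase 1. The flag was therefore raised by a play over $I$. The $M$- and $N$-flags of such plays begin with a key of $I$. So this is an $H$- or $V$-flag, and $P=\mathit{Red}_r$ for some $r$.

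By (c), a blocking team for (escape) on the bill would have to include a fact $S_r(a,a,\cdot,\cdot,\cdot)$. There is none, since $a$ is not a key of $I$. Fire (escape) and redeem the voucher. Do this for every such debt.

Now every debt with a bill is settled. Neither these last firings nor those of Phase 5 create a bill, or a trigger of (wait), (open), (raise) or (echo).

**Phase 5.** Exhaust (test), (escape), (use), (settle) and (shortcut). At the end, only (tail) could be violated, and only on a fact outside $J_1$.

Phases 2–4 contain no default, and by Observation 12(2) neither does Phase 5. So every fact $D_P(t,t,t')$ outside $J_1$ has $t'=t$, and $E_1(t)$ is present by (shortcut). Every fact $E_j(t)$ outside $J_1$ comes from (shortcut), so all of $E_1(t),\dots,E_\ell(t)$ are present. The result is therefore a model.

Finally, (tail) never fires after Phase 1. By Observation 19, the facts added in Phases 2–5 have depth at most $q+7+1=k$. ∎

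*Proof of Theorem 6.* Hardness follows from Lemma 18, and the bound $2k-8$ from Observation 19. For membership in $\Pi^0_1$, note that a given instance has finitely many derivations of depth at most $k$, up to renaming of nulls, and that they can be enumerated. ∎

## 7 When One Fact Suffices

*Proof of Theorem 8.* Let $I$ be a source instance such that $\{\alpha\}$ has a terminating derivation for each $\alpha\in I$. We show, by induction on $|I|$, that $I$ has one too. The empty instance is a model.

Pick $\alpha\in I$, and take a terminating derivation over $I\setminus\{\alpha\}$ whose fresh nulls do not occur in $\alpha$. Let $M$ be its result. A source fact belongs to no blocking team, so the same steps lead from $I$ to $J_0=M\cup\{\alpha\}$. Also take a terminating derivation $\{\alpha\}=N_0\subset\dots\subset N_n=N$ whose fresh nulls do not occur in $M$.

We replay this second derivation from $J_0$. We maintain a homomorphism $h:N_i\to J_i$, initially the identity, such that $J_i=M\cup h(N_i)$. Suppose the next step fires $(\rho,\beta)$.

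- If $(\rho,h(\beta))$ is blocked in $J_i$, extend $h$ to the new nulls according to a blocking team. Choose the team inside $M$ if possible.
- Otherwise fire $(\rho,h(\beta))$ with the same new nulls, and let $h$ fix them.

We claim that $J_n$ is a model. Triggers on facts of $M$ are blocked. If $(\rho,\beta)$ is a trigger with $\beta\in N$, then it is blocked in $N$, so $(\rho,h(\beta))$ is blocked in $J_n$. It remains to show that every trigger on a fact of $J_n\setminus M$ has this form.

If no body repeats a variable, this is clear, since matching depends only on the predicate.

If all heads are single atoms, we show by induction that each $\beta\in N_i$ satisfies $h(\beta)\in M$ or $h(\beta)=\beta$. This gives $J_i\subseteq M\cup N_i$. Let the next step fire $(\rho,\beta)$ and add $\gamma$. If $(\rho,h(\beta))$ has a blocking team in $M$, then $h(\gamma)\in M$.

Otherwise $h(\beta)\notin M$, because $M$ is a model, and so $h(\beta)=\beta$. A blocking team is a single fact, and there is none in $M$ and none in $N_i$. So the trigger fires in the replay, and $h(\gamma)=\gamma$. Thus every fact of $J_n\setminus M$ is a fact of $N$ fixed by $h$, which proves the claim.

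Up to renaming, there are finitely many source facts. Each can be tested by Lemma 20. ∎

## 8 Conclusions and Future Work

For multi-head linear rules, a bad order can always be witnessed on one fact. The absence of a good order on source instances has no witness of computably bounded size. Section 7 shows where the difference comes from: a blocking team with two atoms can combine the work of two different input facts.

Our reductions need either a source schema or a depth bound. We make no claim about the problem with neither, usually written $\mathrm{CT}_{\forall\exists}$. The rule sets $\mathcal T_{\mathcal L}$ fail that test trivially, since a lone bill is hopeless.

We have not optimized the arity $6$ or the depth $14$. It would be interesting to know whether the problem of Theorem 5 is decidable over binary signatures, and for which small $k$ the problem of Theorem 6 is decidable.

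## A Testing a Given Instance

**Lemma 20.** *Given a linear rule set and an instance $I$, it is decidable whether $I$ is hopeless.*

*Proof.* We use the forest of addresses of Gerlach et al. (2025). Its roots are the facts of $I$. If rule $\rho$ matches the fact $\langle u\rangle$ at address $u$, then $u$ has a child $u\rho_i$ for each head atom of $\rho$. This child carries the $i$-th output atom, with nulls named after $\rho$ and $u$. In this proof, triggers are pairs $(\rho,u)$.

A finite automaton reading a word $u$ can check that it is an address, and can compute the predicate and equality pattern of $\langle u\rangle$. Equality of terms at two arbitrary positions is the transitive closure of local equalities: within a fact, between parent and child, between siblings, and between roots. So term equality, and hence blocking, is definable in monadic second-order logic (MSO) over the full finitely branching tree, as in Section 8 of their paper.

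Call a set $X$ of triggers *closed* if, for each $(\rho,u)\in X$ with $u$ not a root, it contains the trigger that creates $u$. Let $J(X)$ consist of $I$ and the outputs of $X$. We claim that a finite closed $X$ can be ordered into a derivation if and only if:

> (†) Every nonempty closed $Y\subseteq X$ contains a trigger $\pi$ such that $Y\setminus\{\pi\}$ is closed and $\pi$ is not blocked in $J(Y\setminus\{\pi\})$.

Given a derivation, take as $\pi$ the member of $Y$ that fires last. Conversely, use (†) to remove the triggers of $X$ one at a time, and fire them in the reverse order.

Thus $I$ has a terminating derivation if and only if there is a finite closed $X$ satisfying (†) such that every trigger on a root, or on an address created by $X$, is blocked in $J(X)$. A set of triggers is a tuple of sets of addresses, one per rule, and finiteness is MSO-definable on this tree. So the condition is an MSO sentence. The MSO theory of the full finitely branching tree is decidable (Rabin 1969). ∎
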